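# Proximal Error Bound Criteria for Conic Inequalities with Values in Hölder Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular a semi-infinite inequality on a Hilbert space must be in its index variable for a lower bound on proximal subgradients to imply an error bound. For single-valued maps with closed epigraph, this criterion holds in every Banach range space in which the unit vectors of the dual cone form a norm compact set. This covers the Hölder functions on any compact metric space $(T,\varrho)$, whereas the criterion fails for the continuous functions on the Cantor set. For set-valued maps with closed epigraph and Hölder exponent $0<\alpha<1$, the criterion holds if and only if Talagrand's functional $\gamma_1(T,\varrho^\alpha)$ is finite.

## 1. Introduction

Let $f$ be a proper lower semicontinuous function on a Banach space $X$. The inequality $f(x)\le0$ has a local error bound at a solution $a$ when, near $a$, the distance to the solution set is at most a constant multiple of $[f(x)]_+:=\max\{f(x),0\}$. Such estimates go back to Hoffman [1]. For locally Lipschitz $f$, Ioffe [2] derived one from a positive lower bound on the norms of subgradients at infeasible points. Zheng and Ng carried this criterion to closed multifunctions [3] and, using Fréchet normals, to conic inequalities in Asplund spaces [4]. Zhu, He, and Lin [5] showed that between Hilbert spaces only proximal subgradients need to be tested, and they asked whether the Hilbert structure can be relaxed.

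Let $Y$ be a Banach space ordered by a closed convex cone $K\ne Y$, let $b\in Y$, and let $F:X\rightrightarrows Y$. We study the conic inequality
$$b\in F(x)+K. \tag{CIE}$$
We call $F$ single-valued if each $F(x)$ has at most one point, and then write $\Phi$ for $F$. In that case (CIE) is the inequality $\Phi(x)\le_K b$ of [4, 5]. With $S$ the solution set, a local error bound at $a\in S$ means that, for some $\tau,\delta>0$,
$$d(x,S)\le\tau\, d(b,F(x)+K)\quad\forall x\in B(a,\delta). \tag{1}$$
The *proximal criterion* asserts that, for maps with closed epigraph, (1) follows from the existence of $\eta,r>0$ with
$$\eta\le d(0,\partial_K^PF(x))\quad\forall x\in B(a,r)\setminus S, \tag{2}$$
where $\partial_K^PF$ is the proximal subdifferential recalled in Section 2.

A motivating example in [5] is the semi-infinite system $\phi(x,t)\le0$, $t\in T$, for which $Y$ is a space of functions on $T$ with the pointwise order. Set-valued data arise when $\phi$ may be selected from a family. The theorem of [5] does not cover $Y=C(T)$, and the criterion is in fact false there when $T$ is the Cantor set (Example 14). How much regularity in $t$ restores it?

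The argument of [5] works equally for single-valued and set-valued maps. Our question, however, has different answers in the two cases. Let $X$ be a Hilbert space and $(T,\varrho)$ a compact metric space.

- For single-valued maps, the criterion holds whenever the unit vectors of the dual cone form a norm compact set (Theorem 7). This includes the $\alpha$-Hölder functions on every $T$, for $0<\alpha\le1$.
- For set-valued maps and $0<\alpha<1$, it holds in the $\alpha$-Hölder functions exactly when $\gamma_1(T,\varrho^\alpha)<\infty$ (Theorem 11). On a cube, for a modulus $\omega$ such that $\omega^p$ defines a metric for some $p>1$, this is Dini's condition $\int_0^1\omega(\delta)\,d\delta/\delta<\infty$ (Corollary 12).

Both positive results give the best constant $\tau=1/\eta$ and require no continuity in $x$.

Mordukhovich and Nghia [6] allow arbitrary Banach range spaces, but work with Lipschitz data and first-order constructions. Pérez-Aros [7] treats suprema of lower semicontinuous functions, with weak$^*$ closures in his estimates. At second order, Wang [8, Theorem 1.6] recently proved that every Lipschitz concave function on a Banach space has a proximal subgradient somewhere if and only if the space has martingale type 2. For infinite $T$ the Hölder spaces contain $\ell^\infty$ [9], so they are not even Asplund. Our positive results come from the order rather than from smoothness of the norm. We know of no earlier work that separates the single-valued and set-valued criteria in this way or relates them to majorizing measures.

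## 2. Preliminaries

Throughout, $X$ is a real Hilbert space and $X\times Y$ carries the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Open and closed balls are written $B(\cdot,\cdot)$ and $B[\cdot,\cdot]$, and $\inf\emptyset=+\infty$. A functional $z^*$ belongs to the proximal normal cone $N_P(A,z)$ if, for some $\sigma>0$,
$$\langle z^*,z'-z\rangle\le\sigma\|z'-z\|^2\quad\forall z'\in A. \tag{3}$$
It is equivalent to require this only near $z$. Let $K^+$ be the dual cone and $\mathcal J_{K^+}$ its set of unit vectors. Put $\operatorname{epi}_K F:=\{(x,y):y\in F(x)+K\}$ and
$$\partial_K^PF(x):=\{x^*:(x^*,-y^*)\in N_P(\operatorname{epi}_KF,(x,y))\text{ for some }y\in F(x),\ y^*\in\mathcal J_{K^+}\}.$$
For single-valued maps this is the definition in [5]. The function $q(y):=\sup\{\langle y^*,y\rangle:y^*\in\mathcal J_{K^+}\}$ is 1-Lipschitz and increasing, that is, order preserving. By separation,
$$d(0,y+K)=[q(y)]_+. \tag{4}$$

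**Lemma 1.** *Assume (2), and let $u\in B(a,r)\setminus S$. Suppose that $(u,v)$ is a local minimizer of $\theta(x)+\Psi(y)$ on $\operatorname{epi}_KF$, where $\theta$ is $C^2$ and $\Psi(v+h)\le\Psi(v)+\langle y^*,h\rangle+O(\|h\|^2)$. Then $\|\theta'(u)\|\ge\eta\|y^*\|$.*

*Proof.* The pair $(-\theta'(u),-y^*)$ is a proximal normal at $(u,v)$. Testing (3) on $(u,v+tk)$, with $k\in K$ and $t\downarrow0$, gives $y^*\in K^+$. Write $v=v_0+k_0$ with $v_0\in F(u)$ and $k_0\in K$. Translation by $(0,k_0)$ maps the epigraph into itself, so the pair is also normal at $(u,v_0)$, as in [5, Lemma 1]. If $y^*\neq0$, it follows that $-\theta'(u)/\|y^*\|\in\partial_K^PF(u)$. ∎

The next lemma is Stegall's principle [10, Chapter 1, Theorem 4.1], with a constant added to the linear perturbation.

**Lemma 2.** *Let $f$ be proper, lower semicontinuous, and bounded below on a closed ball $U\subset X$. For every $\varepsilon>0$ there is a continuous affine function $p$ such that $\|p'\|<\varepsilon$, $0\le p<\varepsilon$ on $U$, and $f+p$ attains its minimum on $U$.*

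The following construction uses the locally finite sums familiar from smooth renorming [11].

**Lemma 3.** *Let $\mathcal J_{K^+}$ be norm compact and $\varepsilon>0$. There is an increasing, 1-Lipschitz, $C^2$ function $s_\varepsilon$ on $Y$ such that $q\le s_\varepsilon\le q+\varepsilon$, and $\|s_\varepsilon'(y)\|\ge1-\varepsilon/q(y)$ whenever $q(y)>0$.*

*Proof.* For $k\ge1$ let $\varepsilon_k=2^{-k}\varepsilon$, and let $J_k$ be a finite $\varepsilon_k^2$-net in $\mathcal J_{K^+}$. Define the convex function
$$Q(y,u):=\sum_{k\ge1}\sum_{y^*\in J_k}\Big[1+\frac{\langle y^*,y\rangle-u}{\varepsilon_k}\Big]_+^3 .$$
On $\{u>q(y)\}$ the sum is locally finite, hence $C^2$, and $\partial_uQ<0$ wherever $Q>0$. It vanishes for $u\ge q(y)+\varepsilon$. At $u=q(y)$ the $k$th inner sum is at least $[1-\varepsilon_k\|y\|]_+^3$, so $Q(y,u)\to\infty$ as $u\downarrow q(y)$.

Thus $Q(y,u)=1$ has a unique solution $u=s_\varepsilon(y)\in(q(y),q(y)+\varepsilon)$. By the implicit function theorem, $s_\varepsilon$ is $C^2$ and its derivatives are convex combinations of elements of $\mathcal J_{K^+}$. It is convex because its epigraph is $\{Q\le1\}$. Hence, for $k\in K$,
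$$\varepsilon\ge s_\varepsilon(-k)\ge q(y)-\|s_\varepsilon'(y)\|\,\|y+k\|,$$
and (4) gives the last assertion. ∎

Single-valuedness will be used only through the next lemma.

**Lemma 4.** *Let $\mathcal J_{K^+}$ be norm compact and let $\Phi$ be single-valued with closed epigraph. Let $(x_k,y_k)\in\operatorname{epi}_K\Phi$ and $x_k\to x$. Suppose that $\sum_k[q(y_{k+1}-y_k)]_+<\infty$ or that $\{y_k\}$ is bounded. Then $x\in\operatorname{dom}\Phi$, and $\Psi(\Phi(x))\le\liminf_k\Psi(y_k)$ for every increasing Lipschitz function $\Psi$.*

*Proof.* In the first case, (4) provides $e_k$ with $y_{k+1}\le_Ky_k+e_k$ and $\sum\|e_k\|<\infty$. Then $(x_l,\,y_k+\sum_{k\le i<l}e_i)\in\operatorname{epi}_K\Phi$ for $l>k$. Letting $l\to\infty$ gives $x\in\operatorname{dom}\Phi$ and $\Phi(x)\le_Ky_k+\sum_{i\ge k}e_i$ for every $k$, which proves the claim.

In the second case, pass to a subsequence realizing the lower limit. By the Arzelà–Ascoli theorem on $\mathcal J_{K^+}$, a further subsequence falls under the first case. ∎

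Now let $(T,\varrho)$ be a nonempty compact metric space, scaled to have diameter at most 1, and let $0<\alpha\le1$. The Hölder space $\operatorname{Lip}_\alpha(T)$ has the norm
$$\|y\|=\max\{\|y\|_\infty,[y]_\alpha\},\qquad [y]_\alpha:=\sup_{s\ne t}\frac{|y(s)-y(t)|}{\varrho(s,t)^\alpha},$$
and is always ordered by the cone $K$ of nonnegative functions. We identify real numbers with constant functions. A positive functional satisfies $|\langle y^*,y\rangle|\le\langle y^*,1\rangle\|y\|_\infty$. Hence $\mathcal J_{K^+}$ is the set $\mathcal P(T)$ of Borel probability measures, and $q(y)=\max y$. This set is norm compact because the inclusion $\operatorname{Lip}_\alpha(T)\to C(T)$ is compact.

A *convex mean* is a convex increasing function $\psi$ on $\operatorname{Lip}_\alpha(T)$ with $\psi(0)=0$ and $\psi(y+c)=\psi(y)+c$ for $c\in\mathbb R$. It satisfies $\min y\le\psi(y)\le\max y$ and is 1-Lipschitz for $\|\cdot\|_\infty$. We write
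$$\Delta_h\psi(y):=\psi(y+h)+\psi(y-h)-2\psi(y).$$

We use Talagrand's functional [12] in its majorizing measure form,
$$\gamma_1(T,\varrho^\alpha):=\inf_{m\in\mathcal P(T)}\ \sup_{t\in T}\int_0^1\log\frac1{m\{s:\varrho(s,t)^\alpha\le u\}}\,du. \tag{5}$$

For the rest of this section, distances in $T$ refer to $\varrho^\alpha$. Consider a finite rooted tree whose leaves are distinct points of $T$, and identify each node with the set of leaves below it. We call the tree *separated* if every inner node $v$ has $2^{n_v}$ children, for an integer $n_v\ge1$, and a scale $\lambda_v>0$ such that:

- distinct children of $v$ are at distance at least $\lambda_v$;
- $\operatorname{diam}v\le32\lambda_v$, and each child of $v$ has diameter at most $\lambda_v/2$.

In particular, scales decrease by a factor of at least 2 along each branch. The *size* of the tree is the minimum, over its leaves $t$, of $\sum_{v\ni t}\lambda_vn_v$, the sum running over inner nodes. A single point is a tree of size 0. The next lemma is Talagrand's greedy partitioning argument [12], in the form that we need.

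**Lemma 5.** *If $\gamma_1(T,\varrho^\alpha)=\infty$, then $T$ contains separated trees of arbitrarily large size.*

*Proof.* Let $\varphi(A)$ be the supremum of the sizes of separated trees in $A$, and suppose that $\varphi(T)<\infty$. Put $r_k=8^{-k}$. Starting from $\{T\}$ at level 0, we construct nested finite partitions whose level-$k$ cells have diameter at most $2r_k$.

To split a level-$k$ cell $A$, choose points $t_1,t_2,\dots$ successively. The point $t_i$ maximizes $\varphi(A\cap B[t,r_{k+2}])$, up to an error $r_k$, over the part of $A$ not yet covered. The $i$th subcell consists of the uncovered points of $A\cap B[t_i,r_{k+1}]$. The process ends by compactness.

Let $A_k(t)$ be the level-$k$ cell of $t$, and let $i_k(t)$ be the index of $A_{k+1}(t)$ within $A=A_k(t)$. Since $A_{k+3}(t)\subset A\cap B[t,r_{k+2}]$, we have
$$\varphi(A\cap B[t_j,r_{k+2}])\ge\varphi(A_{k+3}(t))-r_k\qquad(j\le i_k(t)).$$
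If $n=\lfloor\log_2i_k(t)\rfloor\ge1$, trees in the first $2^n$ of these sets can be joined under a root of scale $r_k/16$. Therefore, also when $n=0$,
$$\frac{r_k}{16}\lfloor\log_2i_k(t)\rfloor\le\varphi(A_k(t))-\varphi(A_{k+3}(t))+r_k .$$
Summing gives $\sup_t\sum_kr_k\log(2i_k(t))<\infty$.

For $k\ge1$, give $A_k(t)$ the weight $\prod_{l<k}(2i_l(t))^{-2}$. The weights at level $k$ add up to at most $2^{-k}$, so some $m\in\mathcal P(T)$ gives every cell at least its weight. For this $m$ and $u\in[2r_k,2r_{k-1}]$, the integrand in (5) is at most $2\sum_{l<k}\log(2i_l(t))$. Summing over $k$ shows that $\gamma_1(T,\varrho^\alpha)<\infty$. ∎

## 3. Main Results

Our starting point is the following result [5, Theorem 6].

**Theorem I.** *Let $X,Y$ be Hilbert spaces, let $\Phi$ be single-valued with closed epigraph, and let $a\in S$. Then (2) implies (1) with $\tau=2+2/\eta$ and $\delta=r/2$.*

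For the nonsmooth range spaces considered here, we aim at the estimate
$$d(x,S)\le\eta^{-1}d(b,F(x)+K)\quad\forall x\in B(a,r/2). \tag{6}$$
In the proofs we translate so that $b=0$, and write $G:=\operatorname{epi}_KF$, $G_U:=G\cap(U\times Y)$, and
$$g(x):=d(0,F(x)+K)=\inf\{[q(y)]_+:(x,y)\in G\}.$$
We first turn a violation of (6) into a minimization problem.

**Proposition 6.** *Let $G$ be closed, $g$ lower semicontinuous, and $a\in S$. If (6) fails, there are a closed ball $U\subset B(a,r)\setminus S$, numbers $c,c_0>0$ and $\eta_1<\eta$, and a $C^2$ function $\theta\ge0$ on $X$ with $\|\theta'\|\le\eta_1$, such that:*

*(i) $q(y)\ge c$ on $G_U$, and $\inf_{G_U}(\theta(x)+q(y))<c_0$;*

*(ii) if $(x,y)\in G_U$ and $\theta(x)+q(y)\le c_0$, then $x\in\operatorname{int}U$.*

*Proof.* Take $x_0\in B(a,r/2)$ and $0<\eta_0<\eta_1<\eta$ with $g(x_0)<\eta_0d(x_0,S)$. Ekeland's principle [13] gives $\bar x$ with $g(\bar x)+\eta_0\|\bar x-x_0\|\le g(x_0)$ and
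$$g(x)\ge g(\bar x)-\eta_0\|x-\bar x\|\quad\forall x\in X.$$
Then $\|\bar x-x_0\|<d(x_0,S)<r/2$, so $\bar x\in B(a,r)\setminus S$ and $0<g(\bar x)<\infty$. Choose $U=B[\bar x,\rho]\subset B(a,r)$ with $c:=g(\bar x)-\eta_0\rho>0$. Put
$$\varepsilon=(\eta_1-\eta_0)\rho/3,\qquad\theta(x)=(\varepsilon^2+\eta_1^2\|x-\bar x\|^2)^{1/2},\qquad c_0=g(\bar x)+2\varepsilon.$$
On $G_U$ we have $q(y)\ge g(x)\ge c$. The infimum in (i) is at most $g(\bar x)+\varepsilon$. If $x$ lies on the boundary of $U$, then $\theta(x)+q(y)\ge g(\bar x)+3\varepsilon$. ∎

The next proof follows the perturbation scheme of Borwein and Preiss [14]. An infinite sum of our perturbations need not be smooth, so we show instead that an infinite run of the scheme is impossible.

**Theorem 7.** *Let $X$ be a Hilbert space, and let $Y$ be a Banach space ordered by a closed convex cone $K\neq Y$ with $\mathcal J_{K^+}$ norm compact. Let $\Phi$ be single-valued with closed epigraph, and let $a\in S$. Then (2) implies (6).*

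*Proof.* If $x_k\to x$ and $g(x_k)\to\ell<\infty$, choose $(x_k,y_k)\in G$ with $\|y_k\|\to\ell$. Lemma 4 gives $g(x)\le\ell$, so $g$ is lower semicontinuous.

Suppose that (6) fails, and apply Proposition 6. Choose $\kappa>0$ with $\eta_1+\kappa<\eta(1-2\kappa)$. Choose $0<\varepsilon<\kappa c$ so small that $\Theta_0(x,y):=\theta(x)+s_\varepsilon(y)$ has infimum less than $c_0$ on $G_U$. Call $\Theta=\Theta_0+p(x)+\pi(y)$ *admissible* if $p$ and $\pi$ are $C^2$, $p\ge0$ on $U$, $\pi$ is nonnegative and increasing, and
$$\sup\|p'\|<\kappa,\qquad\sup\|\pi'\|<\kappa.$$

*An admissible $\Theta$ with $\inf_{G_U}\Theta<c_0$ does not attain this infimum.* Indeed, a minimizer $(u,v)$ would have $u\in\operatorname{int}U$. At that point $\|\partial_x\Theta\|\le\eta_1+\kappa$, while $\|\partial_y\Theta\|\ge1-2\kappa$ by Lemma 3. This contradicts Lemma 1.

We construct admissible functions $\Theta_0\le\Theta_1\le\cdots$ on $G_U$, numbers $c_0>c_1>\cdots$, and points $(x_j,y_j)\in G_U$ with $\Theta_j(x_j,y_j)<c_j$. For $j\ge1$, every point of $L_j:=\{(x,y)\in G_U:\Theta_j(x,y)\le c_j\}$ will satisfy
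$$\|y\|>j,\qquad\|x-x_j\|\le2^{-j},\qquad q(y-y_j)\le2^{-j}. \tag{7}$$

Given $\Theta_{j-1}$, put $G^j=\{(x,y)\in G_U:\|y\|\le j\}$. We first find an admissible $\Theta\ge\Theta_{j-1}$ with
$$m:=\inf_{G_U}\Theta<\min\Big\{c_{j-1},\ \inf_{G^j}\Theta\Big\}. \tag{8}$$
If $G^j$ is empty, take $\Theta=\Theta_{j-1}$. Otherwise, let $f$ be the lower semicontinuous hull of $x\mapsto\inf\{\Theta_{j-1}(x,y):(x,y)\in G^j\}$. It is proper and nonnegative, and Lemma 4 gives $\Theta_{j-1}(x,\Phi(x))\le f(x)$ on $\operatorname{dom}f$.

By Lemma 2 there is an affine $p$, nonnegative on $U$, such that $f+p$ has a minimizer $u$ on $U$. We take $p$ so small that $\Theta=\Theta_{j-1}+p$ is admissible and $m<c_{j-1}$. Since $m$ is not attained,
$$m<\Theta(u,\Phi(u))\le(f+p)(u)\le\inf_{G^j}\Theta,$$
which proves (8).

Let $\beta:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to 0 on $(-\infty,2^{-j-1}]$ and to 1 on $[2^{-j},\infty)$. Fix $\lambda>0$ so small that
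$$\Theta_j(x,y):=\Theta(x,y)+\lambda\beta(\|x-x_j\|)+\lambda\beta\big(s_{2^{-j-1}}(y-y_j)\big)$$
is admissible for every choice of $(x_j,y_j)$. Choose $c_j>m$ smaller than both $m+\lambda$ and the right side of (8). Then choose $(x_j,y_j)\in G_U$ with $\Theta(x_j,y_j)<c_j$. The added terms vanish at this point. On $L_j$ both values of $\beta$ are less than 1, and $L_j$ does not meet $G^j$. This gives (7).

The sets $L_j$ decrease, so $x_j$ converges to some $x\in U$ and $\sum_j[q(y_{j+1}-y_j)]_+<\infty$. By Lemma 4, $x\in\operatorname{dom}\Phi$ and
$$\Theta_j(x,\Phi(x))\le\liminf_k\Theta_j(x_k,y_k)\le c_j\quad\forall j.$$
Now (7) gives $\|\Phi(x)\|>j$ for every $j$, which is impossible. ∎

**Corollary 8.** *For every compact metric space $T$ and every $0<\alpha\le1$, condition (2) implies (6) for all single-valued maps with closed epigraph from a Hilbert space into $\operatorname{Lip}_\alpha(T)$.*

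For set-valued maps, Lemma 4 is no longer available. We replace it by a smooth substitute for the maximum whose minimizing sequences can be taken equicontinuous. Its recursive part is related to the multiscale regularizers on trees used in online optimization [15].

**Proposition 9.** *Let $0<\alpha<1$ and $\gamma_1(T,\varrho^\alpha)<\infty$. There are constants $\sigma,L$ and a convex mean $\psi$ on $\operatorname{Lip}_\alpha(T)$ such that:*

*(i) $\Delta_h\psi(y)\le\sigma[h]_\alpha^2$ for all $y,h$;*

*(ii) every $y$ has a majorant $\hat y\ge y$ with $[\hat y]_\alpha\le L$ and $\psi(\hat y)=\psi(y)$.*

*Proof.* In this proof, distances refer to $\varrho$. Put $\delta_k=2^{-k}$ and $\varepsilon_k=\delta_k^\alpha$. By (5), there is $m\in\mathcal P(T)$ with
$$M:=\sup_t\sum_{k\ge1}\varepsilon_k\Big(3+2\log_2\frac1{m(B[t,\delta_k])}\Big)<\infty .$$
We first work on a finite set $E\subset T$, with constants independent of $E$.

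*Step 1: a tree of chains.* For each $k\ge1$, form a partition $\mathcal A_k$ of $E$ as follows. Among the uncovered points, choose $t_A$ maximizing $m(B[t,2\delta_k])$. Let $A$ consist of the uncovered points within $4\delta_k$ of $t_A$, and repeat.

The balls $B[t_A,2\delta_k]$ are disjoint, so their measures $w(A)$ add up to at most 1. Also $\operatorname{diam}A\le8\delta_k$, and $\varrho(t,A)\le\delta_k$ implies $w(A)\ge m(B[t,\delta_k])$. Put $n_k(A)=3+2\log_2(1/w(A))$. Since $n^22^{-n/2}\le5$ for $n\geq0$,
$$\sum_{A\in\mathcal A_k}n_k(A)^2\,2^{-n_k(A)}\le2. \tag{9}$$

Choose $N$ so that distinct points of $E$ are more than $4\delta_N$ apart. A *chain* is a sequence $\chi=(A_1,\dots,A_N)$, with $A_k\in\mathcal A_k$ and $A_N=\{t_\chi\}$, such that $\varrho(t_\chi,A_k)\le\delta_k$ for all $k$. Initial segments of chains form a tree, whose set of leaves we call $\Omega$. Every chain satisfies $\sum_k\varepsilon_kn_k(A_k)\le M$. If $\chi$ and $\chi'$ agree before level $k$, then $\varrho(t_\chi,t_{\chi'})\le20\delta_k$.

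*Step 2: a smooth maximum on the tree.* Given $z\in\mathbb R^\Omega$, assign values to the nodes from the leaves upward. If $v$ has length $k-1$, and its children $i$ end in cells with exponents $n_i$, define $z_v$ by
$$\sum_iu_i^{n_i}=1,\qquad u_i:=[1+(z_i-z_v)/\varepsilon_k]_+. \tag{10}$$
As in Lemma 3, $z_v$ is a convex, increasing, $C^2$ function of $(z_i)$. It commutes with adding constants, and $z_v\ge\max_iz_i$. Let $\Psi(z)$ be the value at the root.

Dots will denote derivatives in the direction $\chi\mapsto h(t_\chi)$. Put $R=\sum_in_iu_i^{n_i-1}\ge1$ and $p_i=n_iu_i^{n_i-1}/R$. Differentiating (10) gives $\dot z_v=\sum_ip_i\dot z_i$ and
$$\ddot z_v=\sum_ip_i\ddot z_i+\frac1{\varepsilon_k}\sum_i\frac{n_i(n_i-1)u_i^{n_i-2}}{R}(\dot z_i-\dot z_v)^2 .$$
Both $\dot z_i$ and $\dot z_v$ are averages of $h(t_\chi)$ over leaves below $v$, so $|\dot z_i-\dot z_v|\le20\varepsilon_k[h]_\alpha$.

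If $u_i\ge1/2$, the fraction in the last sum is at most $2n_ip_i$. By (9), the remaining fractions add up to at most $8\le3\sum_ip_in_i$. Hence
$$\ddot z_v\le\sum_ip_i\big(\ddot z_i+2000\,\varepsilon_kn_i[h]_\alpha^2\big).$$
Induction from the leaves yields
$$\ddot\Psi\le2000M[h]_\alpha^2. \tag{11}$$

*Step 3: majorants on the tree.* Set $\hat z_v=z_v$ at the root and, moving downward, set $\hat z_i=\max\{z_i,\hat z_v-\varepsilon_k\}$. Then $\hat z\ge z$ and $\hat z_v-\varepsilon_k\le\hat z_i\le\hat z_v$. Moreover,
$$\sum_i[1+(\hat z_i-\hat z_v)/\varepsilon_k]_+^{n_i}=\sum_i[1+(z_i-\hat z_v)/\varepsilon_k]_+^{n_i}\le1 .$$
Thus the value computed by (10) from $(\hat z_i)$ is at most $\hat z_v$. By induction, $\Psi(\hat z|_\Omega)\le\Psi(z)$. With $C=(1-2^{-\alpha})^{-1}$, we also have
$$|\hat z_\chi-\hat z_{\chi'}|\le C\varepsilon_k\quad\text{if $\chi$ and $\chi'$ agree before level $k$}. \tag{12}$$

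*Step 4: return to $E$.* Define
$$\pi_\chi=2C\sum_k\delta_k^{\alpha-1}\varrho(t_\chi,A_k),\qquad\psi_E(y)=\Psi\big((y(t_\chi)-\pi_\chi)_\chi\big)-\Psi(-\pi).$$
This is a convex mean, and (11) gives (i) with $\sigma=2000M$. For $z_\chi=y(t_\chi)-\pi_\chi$ and $t\in E$, put
$$\hat y(t)=\min\{\hat z_\chi+\pi_\chi:t_\chi=t\}.$$
Then $\hat y\ge y$ on $E$ and $\hat y(t_\chi)-\pi_\chi\le\hat z_\chi$. Hence $\psi_E(\hat y)=\psi_E(y)$.

Let $\chi=(A_k)$ attain the minimum at $t$. Replacing $A_k$ by the cell containing $t$ gives another chain ending at $t$. This lowers $\pi_\chi$ by $2C\delta_k^{\alpha-1}\varrho(t,A_k)$ and, by (12), raises $\hat z_\chi$ by at most $C\varepsilon_k$. Minimality forces $\varrho(t,A_k)\le\delta_k/2$ for all $k$.

Let $t'\in E$ with $\ell=\varrho(t,t')>0$, and let $k\le N$ be the first index with $\delta_k<2\ell$. Keep $A_j$ for $j<k$, and use the cells containing $t'$ for $j\ge k$. This is a chain ending at $t'$, because $\varrho(t',A_j)\le\delta_j/2+\ell\le\delta_j$ for $j<k$. Therefore
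$$\hat y(t')-\hat y(t)\le C\varepsilon_k+2C\ell\sum_{j<k}\delta_j^{\alpha-1}\le L\ell^\alpha,\qquad L:=2C+\frac{2C}{1-2^{\alpha-1}}. \tag{13}$$
McShane's formula extends $\hat y$ to $T$ with $[\hat y]_\alpha\le L$.

*Step 5: passage to the limit.* Let $E_n$ be increasing finite sets with dense union. The functions $\psi_{E_n}$ are 1-Lipschitz on the separable normed space $(\operatorname{Lip}_\alpha(T),\|\cdot\|_\infty)$. A subsequence therefore converges pointwise to a convex mean $\psi$, which satisfies (i).

For fixed $y$, the functions $\hat y_n$ from Step 4 satisfy $[\hat y_n]_\alpha\le L$ and $\|\hat y_n\|_\infty\le\|y\|_\infty+L$. Any uniform cluster point along the chosen subsequence satisfies (ii). ∎

For the converse we use martingales as an obstruction to smoothness, an idea going back to Pisier [16]. Here the martingales are restarted and run at all scales at once.

**Proposition 10.** *Let $0<\alpha\le1$ and $\gamma_1(T,\varrho^\alpha)=\infty$. There is a convex mean $H$ on $\operatorname{Lip}_\alpha(T)$ such that*
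$$\sup_{h\ne0}\Delta_hH(y)/\|h\|^2=\infty\quad\forall y\in\operatorname{Lip}_\alpha(T). \tag{14}$$

*Proof.* Distances now refer to $\varrho^\alpha$, and measures on $T$ carry the norm of $\operatorname{Lip}_\alpha(T)^*$. Fix $\Lambda>0$. By Lemma 5, take a separated tree of size $\Gamma>2048\Lambda$.

*Step 1: one node.* For integers $n,M\ge1$, consider the following Markov chain in $[-1,1]^n$, started at 0. The first coordinate of absolute value less than 1 moves by $\pm1/M$ with equal probabilities. From a vertex of the cube, the chain jumps to 0.

The chain is finite and irreducible. Each coordinate needs $M^2$ steps on average to reach $\pm1$, so the vertices have total stationary probability $1/(nM^2+1)$.

Associate with each state the product probability $p$ on $\{-1,1\}^n$ having that state as its mean. Let $p'$ be the probability after one step, and $\bar p$ its conditional expectation. Every step has $\|p'-p\|_1\ge1/M$. Since $p$ is affine in each coordinate of the state, $\bar p=p$ except at vertices. Under the stationary law, $\mathbb E\|\bar p-p\|_1\le2/(nM^2)$.

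*Step 2: all nodes.* Let $N$ be a common multiple of the $n_v$. At every inner node $v$, run an independent chain of this kind with $n=n_v$ and $M=N/n_v$, labeling the children by $\{-1,1\}^{n_v}$. Then
$$\|p_v'-p_v\|_1\ge n_v/N,\qquad\mathbb E\|\bar p_v-p_v\|_1\le2n_v/N^2. \tag{15}$$
Let $\xi$ be the joint state, distributed by the product of the stationary laws, and let $\xi'$ be the next state. Let $\mu_\xi\in\mathcal P(T)$ be the measure on the leaves that divides the mass of each $v$ according to $p_v$. Put $\nu=\mu_{\xi'}-\mu_\xi$ and
$$V(\xi)=\mathbb E(\|\nu\|^2\mid\xi),\qquad D(\xi)=\|\mathbb E(\nu\mid\xi)\|,\qquad W(\xi)=\sum_v\mu_\xi(v)\lambda_vn_v\ge\Gamma.$$

For a child $u$ of $v$ we have $\nu(u)=\mu_\xi(v)(p_v'(u)-p_v(u))+\nu(v)p_v'(u)$. Summing over the children gives
$$\mu_\xi(v)\|p_v'-p_v\|_1\le2\sum_u|\nu(u)|.$$
The function $\sum_v\lambda_v\sum_u\operatorname{sgn}\nu(u)\,1_u$ on the leaves is bounded by 2. Its values at two leaves that separate at $v$ differ by at most $4\lambda_v$. It therefore extends to $T$ with norm at most 4. Testing $\nu$ on it and using (15), we get $\|\nu\|\ge W(\xi)/(8N)$. Hence
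$$\mathbb EV\ge\Gamma\,\mathbb EW/(64N^2). \tag{16}$$

By independence, $\mathbb E(\mu_{\xi'}\mid\xi)$ is the measure built from the $\bar p_v$. Replace $p_v$ by $\bar p_v$ one node at a time, treating descendants before ancestors. The replacement at $v$ adds a signed measure of mass zero, supported in $v$, with total variation $\mu_\xi(v)\|\bar p_v-p_v\|_1$. Since $\operatorname{diam}v\le32\lambda_v$,
$$D(\xi)\le16\sum_v\lambda_v\mu_\xi(v)\|\bar p_v-p_v\|_1 .$$
The mass $\mu_\xi(v)$ depends only on the chains at strict ancestors of $v$. Thus (15) gives $\mathbb ED\le32\,\mathbb EW/N^2$. Together with (16), this shows that $\mathbb E(V-\Lambda D)>0$.

*Step 3: a convex function.* A stationary law of a finite chain is a mixture of the stationary laws of its closed irreducible classes. So $V-\Lambda D$ has positive mean $\kappa$ on some such class $Z$. If $P$ is the transition operator on $Z$, the range of $P-I$ consists of all functions of mean zero. Choose $\phi$ with
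$$P\phi-\phi=V-\Lambda D-\kappa\quad\text{on }Z, \tag{17}$$
and put $f_\Lambda(y)=\max_{\xi\in Z}(\langle\mu_\xi,y\rangle-\phi(\xi))$. Adding a constant to $\phi$, we arrange that $f_\Lambda(0)=0$. Then $f_\Lambda$ is a convex mean.

We claim that whenever $\|y\|\le\Lambda$, some $h$ satisfies $\Delta_hf_\Lambda(y)>\|h\|^2/4$. Otherwise, let $\xi$ attain the maximum at $y$. Since $f_\Lambda(y-h)\ge f_\Lambda(y)-\langle\mu_\xi,h\rangle$, we obtain
$$f_\Lambda(y+h)\le f_\Lambda(y)+\langle\mu_\xi,h\rangle+\|h\|^2/4\quad\forall h.$$
For every $\xi'\in Z$ it follows that
$$\phi(\xi')-\phi(\xi)\ge\langle\nu,y\rangle+\sup_h\big(\langle\nu,h\rangle-\|h\|^2/4\big)=\langle\nu,y\rangle+\|\nu\|^2 .$$
Averaging over one transition gives $(P\phi-\phi)(\xi)\ge V(\xi)-\Lambda D(\xi)$, contrary to (17).

Finally, define the convex mean
$$H(y)=\sum_{j\ge1}8^{-j}f_{j4^j}(4^jy).$$
All summands have nonnegative second differences. For each $j\ge\|y\|$, the claim gives $h$ with $\Delta_hH(y)>2^{j-2}\|h\|^2$. This proves (14). ∎

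**Theorem 11.** *Let $(T,\varrho)$ be a compact metric space, $0<\alpha<1$, and $Y=\operatorname{Lip}_\alpha(T)$ with the pointwise order. The following are equivalent.*

*(a) $\gamma_1(T,\varrho^\alpha)<\infty$.*

*(b) For every Hilbert space $X$, every $F:X\rightrightarrows Y$ with closed epigraph, and all $b\in Y$ and $a\in S$, condition (2) implies (6).*

*(c) For every $F:\mathbb R\rightrightarrows Y$ with closed epigraph, and all $b\in Y$ and $a\in S$, condition (2) implies a local error bound at $a$.*

*(d) Every closed set $A$ with $\emptyset\ne A\ne Y$ and $A+K\subset A$ has a nonzero proximal normal at some point.*

*Proof.* (a)⇒(b). Take $\psi$ from Proposition 9 and put $\psi_\varepsilon(y)=\varepsilon\psi(y/\varepsilon)$. This convex mean has properties (i) and (ii) with constants $\sigma/\varepsilon$ and $\varepsilon L$. In particular, $q-\varepsilon L\le\psi_\varepsilon\le q$. Define
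$$g_\varepsilon(x)=\inf\{[\psi_\varepsilon(y)]_+:(x,y)\in G\}.$$

Suppose that $(x_k,y_k)\in G$, $x_k\to x$, and $[\psi_\varepsilon(y_k)]_+\to\ell<\infty$. By adding nonnegative constants and passing to majorants, we may assume that $\psi_\varepsilon(y_k)\to\ell$ and $[y_k]_\alpha\le\varepsilon L$. A subsequence then converges uniformly to some $y\in Y$ with $\psi_\varepsilon(y)=\ell$. The points $(x_k,\,y+\|y_k-y\|_\infty)$ belong to $G$ and converge to $(x,y)$ in the norm of $X\times Y$. Hence $(x,y)\in G$.

Thus $g_\varepsilon$ is lower semicontinuous, and its defining infimum is attained when finite. It follows that $g=\sup_{\varepsilon>0}g_\varepsilon$ is lower semicontinuous.

Suppose that (6) fails, and apply Proposition 6. Let $\kappa=c_0-\inf_{G_U}(\theta+q)$, and choose $\varepsilon$ with $\varepsilon L<\min\{c,\kappa/2\}$. Then $\psi_\varepsilon(y)>0$ on $G_U$. Apply Lemma 2 to $\theta+g_\varepsilon$. We obtain an affine $p$, with $0\le p<\kappa/2$ on $U$ and $\|p'\|<\eta-\eta_1$, such that $\theta+p+\psi_\varepsilon$ has a minimizer $(u,v)$ on $G_U$. These choices give $\theta(u)+q(v)\le c_0$, so $u\in\operatorname{int}U$.

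Let $\mu$ be a subgradient of the convex function $\psi_\varepsilon$ at $v$. Then $\langle\mu,1\rangle=1$, so $\|\mu\|\ge1$. Property (i) gives
$$\psi_\varepsilon(v+h)\le\psi_\varepsilon(v)+\langle\mu,h\rangle+(\sigma/\varepsilon)\|h\|^2 .$$
Lemma 1 now yields $\|\theta'(u)+p'\|\ge\eta$, a contradiction.

(b)⇒(c) is immediate.

(c)⇒(d). Suppose that $A$ has no nonzero proximal normal. The constants belonging to $A$ form a closed half-line, which we may translate to $[0,\infty)$. Let $F(x)=A+x^2$ and $b=0$. The epigraph is closed, $S=\{0\}$, and $d(0,F(x))\le x^2$. Hence there is no local error bound at 0.

If $(x^*,-y^*)$ is a proximal normal to the epigraph at $(x,y)$, then $-y^*\in N_P(A,y-x^2)$, so $y^*=0$. Thus $\partial_K^PF$ is everywhere empty and (2) holds, contrary to (c).

(d)⇒(a). Suppose that (a) fails, and let $A=\{H\ge0\}$ with $H$ from Proposition 10. Since $A+K\subset A$, any nonzero proximal normal at $y\in A$ can be scaled to $-\mu$ with $\mu\in\mathcal P(T)$. For every $h$, the point $y'=y+h-(H(y+h)-H(y))$ lies in $A$, and $\|y'-y\|\le2\|h\|$. By (3),
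$$H(y+h)-H(y)-\langle\mu,h\rangle\le4\sigma\|h\|^2 .$$
Adding the inequalities for $h$ and $-h$ contradicts (14). ∎

**Corollary 12.** *Let $\omega$ be an increasing homeomorphism of $[0,1]$ such that $\omega(|s-t|_\infty)^p$ is a metric on $T=[0,1]^n$ for some $p>1$. Let $Y$ be the space of functions on $T$ with modulus of continuity $O(\omega)$, ordered pointwise. The proximal criterion holds for all single-valued maps from Hilbert spaces into $Y$. It holds for all set-valued maps from Hilbert spaces into $Y$ if and only if*
$$\int_0^1\frac{\omega(\delta)}{\delta}\,d\delta<\infty .$$

*Proof.* Apply Corollary 8 and Theorem 11 with $\varrho(s,t)=\omega(|s-t|_\infty)^p$ and $\alpha=1/p$. Let $Q(t,\delta)=\{s\in T:|s-t|_\infty\le\delta\}$. Its Lebesgue measure lies between $\delta^n$ and $(2\delta)^n$. For every $m\in\mathcal P(T)$, Fubini's theorem and Jensen's inequality give
$$\int_T\log\frac1{m(Q(t,\delta))}\,dt\ge n\log\frac1{2\delta}.$$
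Taking Lebesgue measure for the upper bound, we see that (5) is finite exactly when $\int_0^1\log(1/\omega^{-1}(u))\,du$ is finite. By Fubini's theorem, this integral equals $\int_0^1\omega(\delta)\,d\delta/\delta$. ∎

*Remark 13.* (1) The moduli $\omega(\delta)=\big(1+\frac1{2\beta}\log\frac1\delta\big)^{-\beta}$, $\beta>0$, satisfy the assumption of Corollary 12 with $p=2$, since $\omega(\delta)^2/\delta$ is nonincreasing. The single-valued criterion holds for every $\beta>0$, and the set-valued criterion holds exactly for $\beta>1$.

(2) The map $\Phi(x)=\eta x$ from $\mathbb R$ into the constant functions shows that the constant in (6) cannot be lowered. If (2) holds on all of $X\setminus S$, letting $r\to\infty$ gives global error bounds in Theorems 7 and 11(b).

(3) For $\alpha=1$, the implications (b)⇒(c)⇒(d)⇒(a) of Theorem 11 remain valid. Our proof of (a)⇒(b) needs $\alpha<1$ in (13), and we do not claim that implication for $\alpha=1$.

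(4) Theorem 7 does not contain Theorem I, since $\mathcal J_{K^+}$ need not be norm compact in a Hilbert space.

Finally, we show that norm compactness in Theorem 7 cannot be weakened to weak$^*$ compactness. The use of a tree is suggested by the Lipschitz quotient constructions in [17].

*Example 14* (failure of the criterion in $C(T)$). Let $V$ be the set of finite sequences $\tau=(r_1,\dots,r_n)$, $n\ge0$, of nonzero rationals with $|\tau|:=\sum|r_j|<1$. Write $\tau_j$ for the initial segment of length $j$. Let $T=\{-1,1\}^V$, a Cantor set, and order $Y=C(T)$ pointwise.

Define $x_\tau\in X_0:=L^2(V\times[0,1])$ by
$$x_\tau(\tau_j,u)=|\tau|-u\qquad(1\le j\le n,\ \ |\tau_{j-1}|\le u\le|\tau_j|),$$
and by 0 elsewhere. Define $y_\tau\in Y$ by $y_\tau(t)=\sum_j(r_j\,t(\tau_{j-1})-|r_j|)$. Then $\max y_\tau=0$ and $\|x_\tau\|^2=|\tau|^3/3$.

Let $\ell$ be the sum of the absolute values of the entries of $\tau$ and $\tau'$ beyond their common initial segment. Appending an entry $r_j$ moves $x_\tau$ by at most $|r_j|$, and the longer of the two tails contributes at least $(\ell/2)^3/3$ to $\|x_\tau-x_{\tau'}\|^2$. Hence
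$$\ell^3/24\le\|x_\tau-x_{\tau'}\|^2\le\ell^2,\qquad\|y_\tau-y_{\tau'}\|_\infty\le2\ell .$$
So $x_\tau\mapsto y_\tau$ extends to a continuous map $\Phi_0$ on the closure $Z$ of $\{x_\tau\}$, with $\max\Phi_0(x)=0$.

Put $\Phi(x,s)=\Phi_0(x)+s^2$ on the closed domain $Z\times\mathbb R\subset X_0\times\mathbb R$, and let $b=0$. The epigraph is closed and $S=Z\times\{0\}$. At $(0,s)$ the distance to $S$ is $|s|$ and the residual is $s^2$, so there is no local error bound at the origin.

Nevertheless, (2) holds at the origin with $\eta=1$ and $r=1/5$. Let $\|x\|<1/5$ and $z^*\in\partial_K^P\Phi(x,s)$, with associated probability measure $\mu$. Fix a rational $\delta\in(0,1/2)$. If $x_\tau$ is close enough to $x$, then $|\tau|<1/2$. One of the two sequences $\tau'$ obtained by appending $\pm\delta$ satisfies $\langle\mu,y_{\tau'}-y_\tau\rangle\le-\delta$. Test (3) on $((x_{\tau'},s),\,y_{\tau'}+s^2)$ and let $x_\tau\to x$. This gives
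$$\delta-\|z^*\|\delta\le5\sigma\delta^2 .$$
Letting $\delta\downarrow0$, we obtain $\|z^*\|\ge1$.
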